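# The Limit of Haar-State Upper Bound Hierarchies at Order Proportional to the Matrix Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klep, Magron and Volčič bound the spectral minimum of a polynomial in unitary variables from above by generalized eigenvalue problems built from Haar integrals. We determine the best bound that a Haar integral over $n\ge2$ unitary $N\times N$ matrices can give when $N\to\infty$ and the order is asymptotic to $cN$, with $0<c<\infty$. If all matrix polynomials of that degree in the entries of the unitaries and their conjugates are allowed as multipliers, the bound converges for every self-adjoint objective. The limit is the spectral minimum in an explicit $C^*$-completion $\mathcal A_c$ of the free group algebra, defined by principal angles between halves of the Cayley tree. These completions have pairwise different norms, strictly between the reduced and the full one. The limit is therefore a lower bound for the original word hierarchy. We show that this hierarchy attains it for radial objectives, where we compute it in closed form.

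*Key words and phrases.* Noncommutative polynomial optimization, spectral minimum, Haar unitaries, exotic group $C^*$-algebra, principal angles.

## 1 Introduction

This paper studies how much of the spectrum of a noncommutative polynomial can be detected by reweighting Haar measure with polynomial densities of a given degree. In commutative optimization, such reweighting is the upper bound hierarchy of Lasserre [Las11], which has a univariate pushforward variant [Las21]. Its convergence rate in fixed dimension is known in many cases; see [dKL22, GKK26] and the references there. The regime in which the order is proportional to the dimension has been analyzed on the binary cube [SL23].

Klep, Magron and Volčič [KMV26] extended both hierarchies to $C^*$-algebras. For unitary variables they use the Haar states $\phi_N$, which integrate the normalized trace over tuples of $N\times N$ unitaries. They prove that weighted averages of $\phi_1,\dots,\phi_d$ give complete hierarchies. They also observe that $\phi_N$ alone tends to the canonical trace, which only detects the reduced $C^*$-algebra, and they leave the quantitative analysis open. Rates have since been obtained for Pauli variables [KLM26], where the algebra is finite-dimensional.

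The closest results in random matrix theory concern extreme eigenvalues. A typical Haar tuple only exhibits the reduced spectrum [CM14]. Austin [Aus25] found the exponentially small probability with which any other representation appears. These probabilities do not directly give the degree of a multivariate density needed to make such a representation typical. That degree is the subject of this paper.

### Contributions

We attach to each state $\varphi$ on the free group a *cost*
$$\kappa(\varphi)=\sum_\vartheta\Big(\frac1{\sin\vartheta}-1\Big).$$
Here $\vartheta$ runs over the principal angles between the two halves of the Cayley tree, cut once for each generator. Let $\mathcal A_c$ be the completion defined by the states of cost at most $c$. For $n\geq2$ variables, $N\to\infty$ and order $d\sim cN$, we prove the following.

1. The bound obtained from $\phi_N$ with arbitrary matrix polynomial multipliers of degree $d$ converges to the spectral minimum in $\mathcal A_c$, for every self-adjoint polynomial (Theorem 1). No choice of multipliers of degree $d$, such as words or trace polynomials, does better.

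2. The word hierarchy of [KMV26], run with $\phi_N$, has this limit for every radial polynomial. For the sum of the generators and their inverses, the pushforward hierarchy has it too, and its value is $-2n\sqrt{1-\big(\frac{n-1}{n+c}\big)^2}$ (Theorem 10).

3. The norms of the $\mathcal A_c$ are pairwise different and lie strictly between the reduced and full norms. A continuum of such exotic norms was first constructed, by another method, in [Oka14].

For nonradial objectives we obtain only a lower bound on the two original hierarchies. All statements concern a single Haar state, so they are consistent with the completeness of the averaged hierarchies.

Several ingredients are borrowed. The entropy $I_R$ and Lemma 5 are due to Austin. The operator in Lemma 4 is the Casimir matrix of [PP68]. Lemma 6 is modeled on de Bruijn's identity [Sta59]. For the group $\mathbb Z$, our angles are the classical angles between past and future [HS60, JB83].

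## 2 The commutative model

Let $\nu$ be a symmetric probability measure on $\mathbb R$ with compact infinite support. The maximum of $\int y\,p(y)^2\,d\nu$ over real polynomials with $\deg p\le d$ and $\int p^2d\nu=1$ is the largest zero $b_d$ of the orthogonal polynomial of degree $d+1$. We will use Gauss quadrature in the following form.

**(Q)** There is a probability measure on $[-b_d,b_d]$ with the same moments as $\nu$ up to degree $2d+1$.

As motivation, let $\nu$ be the law of $\operatorname{Re}U_{11}$ for one Haar unitary of size $N$. Its density is proportional to $(1-y^2)^{N-3/2}$, and the Gegenbauer recurrence gives $b_d\to\sqrt{1-(1+c)^{-2}}$ when $d/N\to c$. Creating a correlation $\rho$ between $e_1$ and $Ue_1$ in this way thus takes degree about $N\big((1-\rho^2)^{-1/2}-1\big)$. We will show that a general state requires this degree once for each of its canonical correlations.

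## 3 The limit of the upper bounds

### 3.1 Setting and problem statement

Fix $n\ge2$. Let $G$ be the free group on $g_1,\dots,g_n$, let $S=\{g_1^{\pm1},\dots,g_n^{\pm1}\}$, and let $B_R$ be the set of words of length $|w|\le R$. A tuple $U\in\mathrm U_N(\mathbb C)^n$ defines a representation $w\mapsto U_w$. With $dU$ denoting Haar probability measure, set
$$\phi_N(x)=\frac1N\int\operatorname{Tr}x(U)\,dU,\qquad \varphi_U(x)=\langle x(U)e_1,e_1\rangle .$$
Let $\mathcal P_d$ be the space of polynomials of total degree at most $d$ in the entries of $U$ and their conjugates.

For $f=f^*\in\mathbb C[G]$, minimize $\phi_N(h^*fh)$ subject to $\phi_N(h^*h)=1$. We denote the minimum by

- $\eta_{d,N}(f)$ if $h$ ranges over polynomials in $f$ of degree at most $d$;
- $\lambda_{d,N}(f)$ if $h$ ranges over the span of $B_d$;
- $\mu_{d,N}(f)$ if $h$ ranges over $M_N(\mathcal P_d)$.

The first two are the pushforward and word bounds of [KMV26, Corollary 10] for the state $\phi_N$. All three bound the spectral minimum $\sigma_{\min}(f)$ in $\mathrm C^*_{\rm full}(G)$ from above, and
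$$\mu_{d,N}(f)\le\lambda_{d,N}(f),\qquad \lambda_{d\deg f,N}(f)\le\eta_{d,N}(f).\tag{1}$$

### 3.2 The cost of a state

Let $\varphi$ be a state on $\mathrm C^*_{\rm full}(G)$, with GNS representation $\pi_\varphi$ and cyclic vector $\xi$. Write $\xi_w=\pi_\varphi(w)\xi$, and let $\mathcal H(X)$ be the closed span of $\{\xi_w:w\in X\}$. For $s\in S$, let $W_s$ be the set of reduced words beginning with $s$. Deleting the edge $\{1,s\}$ splits the Cayley tree into $W_s$ and $W_s^c=sW_{s^{-1}}$.

Let $\rho_{s,1}\ge\rho_{s,2}\ge\cdots$ be the cosines of the principal angles between $\mathcal H(W_s)$ and $\mathcal H(W_s^c)$. Precisely, $\rho_{s,k}$ is the supremum, over finite $X\subset W_s$ and $Y\subset W_s^c$, of the $k$th singular value of the product of the orthogonal projections onto $\mathcal H(X)$ and $\mathcal H(Y)$. Translation by $s$ gives $\rho_{s,k}=\rho_{s^{-1},k}$. Define, with values in $[0,\infty]$,
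$$a_{s,k}=\frac12\bigg(\frac1{\sqrt{1-\rho_{s,k}^2}}-1\bigg),\qquad \kappa(\varphi)=\sum_{s\in S}\sum_{k\ge1}a_{s,k},\qquad \mathcal E(\varphi)=\sum_{s\in S}\sum_{k\ge1}(a_{s,k}+a_{s,k}^2).$$
Note that $4(a_{s,k}+a_{s,k}^2)=\rho_{s,k}^2/(1-\rho_{s,k}^2)$.

For $0<c<\infty$, let $\mathcal A_c$ be the completion of $\mathbb C[G]$ in the norm
$$\|x\|_c=\sup\{\|\pi_\varphi(x)\|:\kappa(\varphi)\le c\}.$$
The canonical trace $\tau$ has cost zero, so this norm dominates the reduced norm. Let $\sigma_c(f)$ be the spectral minimum of $f$ in $\mathcal A_c$.

**Theorem 1.** *Let $n\ge2$ and $f=f^*\in\mathbb C[G]$. If $N\to\infty$ and $d/N\to c\in(0,\infty)$, then*
$$\lim\mu_{d,N}(f)=\sigma_c(f).$$
*In particular, $\liminf\lambda_{d,N}(f)\ge\sigma_c(f)$, and $\liminf\eta_{d,N}(f)\ge\sigma_{c\deg f}(f)$ if $f$ is nonconstant.*

The proof occupies the rest of this section. For $r\in[-1,1]$, the function $w\mapsto r^{|w|}$ is positive definite [Haa79]; denote its GNS vectors by $\zeta_w$. Hence $\varphi^{(r)}(w)=r^{|w|}\varphi(w)$ is a state, with GNS vectors $\xi_w\otimes\zeta_w$. We write $\varphi_t=\varphi^{(e^{-t})}$ for $t\geq0$.

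**Lemma 2.**

(a) *We have $\rho_{s,k}(\varphi^{(r)})\le|r|\rho_{s,k}(\varphi)$. If $\kappa(\varphi)<\infty$, then $\kappa(\varphi^{(r)})\le r^2\kappa(\varphi)$.*

(b) *If $\kappa(\varphi)<\infty$, the vectors $\xi_w$ are linearly independent.*

(c) *The function $c\mapsto\sigma_c(f)$ is continuous on $(0,\infty)$.*

*Proof.* (a) For $w\in W_s$ and $u\notin W_s$ we have $\langle\zeta_w,\zeta_u\rangle=r\langle\zeta_w,\zeta_s\rangle\langle\zeta_1,\zeta_u\rangle$. For the vectors $\zeta_w$, the product of the two projections therefore has rank at most one and norm $|r|$. Singular values multiply under tensor products and decrease on passing to subspaces. The second claim follows because $(1-\rho^2)^{-1/2}-1$ is a convex function of $\rho^2$ vanishing at zero.

(b) In a nontrivial linear relation, a longest word $w$ is separated from the other words by an edge. The unit vector $\xi_w$ then lies in the spans of both sides, so $\rho_{s,1}=1$ for some $s$.

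(c) Let $\kappa(\varphi)\le c$, $0<r_0<1$ and $x\in\mathbb C[G]$. The polynomial $r\mapsto\varphi^{(r)}(x)$ has degree at most $\deg x$. By (a), it is bounded by $\|x\|_{r_0^2c}$ on $[-r_0,r_0]$. Bernstein's bound on the growth of a polynomial outside an interval gives
$$|\varphi(x)|\le\gamma^{\deg x}\|x\|_{r_0^2c},\qquad \gamma=\frac{1+\sqrt{1-r_0^2}}{r_0}.$$
Apply this to $y^*(x^*x)^ky$ for arbitrary $y\in\mathbb C[G]$, take $2k$th roots and let $k\to\infty$. This gives $\|x\|_c\le\gamma^{\deg x}\|x\|_{r_0^2c}$. Since $\gamma\to1$ as $r_0\to1$, the nondecreasing function $c\mapsto\|x\|_c$ is continuous. Finally, $\sigma_c(f)=M-\|M-f\|_c$ for large $M$. ∎

### 3.3 Degree and highest weights

We recall some representation theory [GW09]. For each $s\in S$, the substitution $U_s\mapsto V^{-1}U_s$ defines a representation of $\mathrm U_N(\mathbb C)$ on $L^2(dU)$. Let $X\mapsto D^s_X$ be its complexified differential. By the Peter–Weyl theorem, $L^2(dU)$ is the orthogonal sum of the joint isotypic components. They are indexed by families $\ell=(\ell^s)_{s\in S}$ of highest weights $\ell^s_1\ge\dots\ge\ell^s_N$ with $\ell^{s^{-1}}_i=-\ell^s_{N+1-i}$.

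By Pieri's rule, multiplication by a matrix entry or its conjugate changes one coordinate of one $\ell^{g_j}$ by $\pm1$. The space $\mathcal P_d$ is the sum of the components with
$$\deg\ell:=\sum_{s\in S}\sum_i(\ell^s_i)_+\le d .$$
For the Hilbert–Schmidt metric, $-\Delta$ acts on the component $\ell$ as the scalar
$$C(\ell)=\sum_{j=1}^n\sum_{i=1}^N\Big((\ell_i^{g_j})^2+(N+1-2i)\,\ell_i^{g_j}\Big).\tag{2}$$
For each $j$ the linear terms have nonnegative sum. Also $C(\ell)\le d^2+Nd$ if $\deg\ell\le d$.

A unit vector $\psi\in L^2(dU)$ makes $\ell$ a random variable, whose probabilities are the squared norms of the components of $\psi$. We write $\mathbb E_\psi$ for the expectation. Thus $\mathbb E_\psi C(\ell)=\|\nabla\psi\|_2^2$.

**Lemma 3.** *Let $\psi_N$ be real smooth functions with $\|\psi_N\|_2=1$ and $\|\nabla\psi_N\|_2=O(N)$. For $w\ne1$, we have $\frac1N\operatorname{Tr}U_w\to0$ in probability under $\psi_N^2\,dU$.*

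*Proof.* Haar measure on $\mathrm U_N(\mathbb C)^n$ satisfies a logarithmic Sobolev inequality with constant $O(1/N)$ [MM13]. So $\psi_N^2dU$ has relative entropy $O(N)$.

The function $\frac1N\operatorname{Tr}U_w$ is $O(N^{-1/2})$-Lipschitz, and its Haar mean tends to zero [Voi91]. By concentration of measure [MM13, Corollary 17], the event $|\frac1N\operatorname{Tr}U_w|>\varepsilon$ has Haar measure at most $e^{-\beta N^2}$ for some $\beta>0$ and large $N$. The entropy inequality bounds its probability under $\psi_N^2dU$ by $O(N)/(\beta N^2)$. ∎

A sequence $(\psi_N)$ as in Lemma 3 *localizes at* $\varphi$ if $\varphi_U(w)\to\varphi(w)$ in probability under $\psi_N^2dU$ for each $w\in G$. We also use this term along subsequences. The next lemma converts angles into highest weights.

**Lemma 4.** *If $(\psi_N)$ localizes at $\varphi$, then for all $s\in S$ and $k\ge1$,*
$$\liminf_{N\to\infty}\frac1N\,\mathbb E_{\psi_N}(\ell^s_1+\dots+\ell^s_k)\ \ge\ a_{s,1}+\dots+a_{s,k}.$$

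*Proof.* Let $P:\mathbb C[G]\to\mathbb C[W_s]$ delete the words outside $W_s$. Fix $z_1,\dots,z_k\in\mathbb C[G]$ that are orthonormal for $\langle x,y\rangle_\varphi=\varphi(y^*x)$, and put
$$Z(U)=z_1(U)e_1\wedge\dots\wedge z_k(U)e_1,\qquad \Psi=\psi_NZ.$$
On $\Lambda^k\mathbb C^N$-valued functions consider $\Omega=\sum_{a,b}E_{ab}\otimes D^s_{E_{ba}}$, where the matrix units act by the Lie algebra representation. We estimate $\langle\Omega\Psi,\Psi\rangle$ in two ways.

The operator $\Omega$ is half the Casimir operator of the tensor product minus half the Casimir operators of the factors. Its largest eigenvalue on a product of two irreducible representations is the inner product of their highest weights. Hence $\Omega\preceq K:=\ell^s_1+\dots+\ell^s_k$.

The degree and the supremum norm of $Z$ are bounded independently of $N$. By Pieri's rule, $e^{itK}Ze^{-itK}$ is an operator-valued trigonometric polynomial of bounded degree. Bernstein's inequality gives $\|KZ-ZK\|=O(1)$. Moreover, $\|K\psi_N\|_2=O(N)$ by (2), and $\|(|Z|^2-1)\psi_N\|_2\to0$ by localization. Therefore
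$$\langle\Omega\Psi,\Psi\rangle\le\langle K\psi_N,|Z|^2\psi_N\rangle+O(1)=\mathbb E_{\psi_N}K+o(N).\tag{3}$$

Next apply the Leibniz rule to $\Omega\Psi$. There are three kinds of terms.

- The derivative falls on $\psi_N$. Since $\psi_N$ is real, the matrix $\sum_{a,b}E_{ab}D^s_{E_{ba}}\psi_N$ is skew-Hermitian. This term contributes nothing to the real part of the inner product.
- The derivative and the matrix unit act on different factors of $Z$. The identity $\sum_{a,b}E_{ab}x\otimes ME_{ba}y=y\otimes Mx$ shows that these terms are $O(1)$.
- They act on the same factor. Since $\sum_{a,b}E_{ab}ME_{ba}=\operatorname{Tr}(M)I$, a reduced word $w$ gives
$$\sum_{a,b}E_{ab}D^s_{E_{ba}}U_w=-\sum_{w=usv}\operatorname{Tr}(U_u)\,U_{sv}+\sum_{w=us^{-1}v}\operatorname{Tr}(U_{us^{-1}})\,U_v .$$
 The trace of the empty word occurs only when $w\in W_s$, and then contributes $-NU_w$. The other traces are $o(N)$ in probability by Lemma 3.

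It follows that
$$\frac1N\langle\Omega\Psi,\Psi\rangle\longrightarrow-\sum_{i=1}^k\operatorname{Re}\langle Pz_i,z_i\rangle_\varphi.\tag{4}$$

Now choose the $z_i$. If $\rho_{s,k}>0$, the singular value decomposition on large finite sets gives orthonormal $x_1,\dots,x_k\in\mathbb C[W_s]$ and orthonormal $y_1,\dots,y_k\in\mathbb C[W_s^c]$ with $\langle x_i,y_l\rangle_\varphi=r_i\delta_{il}$, where $r_i$ is arbitrarily close to $\rho_{s,i}$. Take unit vectors $z_i=\alpha_ix_i+\beta_iy_i$ with real coefficients. Then
$$-\langle Pz_i,z_i\rangle_\varphi=\tfrac12(\beta_i^2-\alpha_i^2-1).$$
The supremum of $\beta^2-\alpha^2$ subject to $\alpha^2+\beta^2+2r\alpha\beta=1$ is $(1-r^2)^{-1/2}$. So (3) and (4) prove the claim when $\rho_{s,k}>0$.

Finally, (2) gives $(N-i+1)(\ell^s_i)_-^2\le C(\ell)$, so $\mathbb E_{\psi_N}\ell^s_i\ge-O(\sqrt N)$ for each fixed $i$. This extends the claim to the indices with $\rho_{s,k}=0$. ∎

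### 3.4 Entropy and its dissipation

For a finite set $X\subset G$, let $\operatorname{ld}(X)$ be the logarithm of the Gram determinant of $(\xi_w)_{w\in X}$. When these vectors are independent on $B_R$, define, following [Aus25],
$$I_R(\varphi)=\sum_{j=1}^n\operatorname{ld}(B_R\cap g_jB_R)-\operatorname{ld}(B_R).$$
This is a smooth function of $\varphi|_{B_{2R}}$. The next lemma restates results of [Aus25, Chapters 11–12]. We include its short proof.

**Lemma 5.** *Let $N_0=|B_R|$. We have $I_R\ge0$. There is a probability measure $\mathfrak m_R$ such that, for $N\ge N_0$, the law of $\varphi_U|_{B_{2R}}$ under $dU$ is proportional to $e^{-(N-N_0)I_R}\,d\mathfrak m_R$. Its support contains the restriction of every state whose vectors $\xi_w$ are linearly independent.*

*Proof.* Reveal the vectors $\xi_w=U_we_1$ in order of nondecreasing length. Let $F$ be the set already revealed, and let the next word $w$ begin with $s$. So far $U_s$ is prescribed only on $\mathcal H(F\cap s^{-1}F)$. Thus the projection of $\xi_w$ onto $\mathcal H(F\cap sF)$ is determined, while the normalized remainder is uniform on the unit sphere of the orthogonal complement.

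Let $z_w$ be the projection of this unit vector onto $\mathcal H(F)\ominus\mathcal H(F\cap sF)$, written in Gram–Schmidt coordinates. It is independent of the past, with density proportional to $(1-|z_w|^2)^{N-|F|-1}$ on a unit ball. Adding $w$ to $F$ changes $\sum_j\operatorname{ld}(F\cap g_jF)-\operatorname{ld}(F)$ by
$$\log\operatorname{dist}\big(\xi_w,\mathcal H(F\cap sF)\big)^2-\log\operatorname{dist}\big(\xi_w,\mathcal H(F)\big)^2=-\log(1-|z_w|^2).$$
Hence $I_R=-\sum_w\log(1-|z_w|^2)$.

The Gram matrix is a continuous function of $(z_w)_w$ that does not depend on $N$. Every state with independent vectors has such coordinates. Take $\mathfrak m_R$ to be the law for $N=N_0$. ∎

Put $L_s=W_s\cap B_R$, and let $\operatorname{MI}(X;Y)=\operatorname{ld}(X)+\operatorname{ld}(Y)-\operatorname{ld}(X\cup Y)$ for disjoint $X,Y$. This is the mutual information for the circular complex Gaussian field with covariance $\varphi(u^{-1}w)$. It equals $-\sum\log(1-\rho^2)$, summed over the cosines of the principal angles between $\mathcal H(X)$ and $\mathcal H(Y)$. Since $B_R\cap sB_R=L_s\sqcup sL_{s^{-1}}$,
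$$I_R=T_R-\sum_{j=1}^n\operatorname{MI}\big(L_{g_j};g_jL_{g_j^{-1}}\big),\qquad T_R:=\sum_{s\in S}\operatorname{ld}(L_s)-\operatorname{ld}(B_R).\tag{5}$$

**Lemma 6.** *Let $\kappa(\varphi)<\infty$ and $\varepsilon>0$. There are $t\in(0,\varepsilon)$ and $R>1/\varepsilon$ with*
$$-\frac{d}{dt}I_R(\varphi_t)\le4\mathcal E(\varphi)+\varepsilon.$$

*Proof. Step 1: one cut.* Fix $s\in S$ and let $\xi^t_w$ be the GNS vectors of $\varphi_t$. On the closed spans of the two halves define
$$V_t\xi_w^t=e^{-t(|w|-1)}\xi_w\quad(w\in W_s),\qquad V'_t\xi_u^t=e^{-t|u|}\xi_u\quad(u\notin W_s).$$
These maps are contractions, since they pair the second factor of $\xi_w\otimes\zeta_w$ with $\zeta_s$ and $\zeta_1$, respectively. For $t'>t$, the same construction applied to $\varphi_t$ writes $V_{t'}$ as $V_t$ times a contraction, and likewise for $V'_{t'}$.

Let $Q:\mathcal H(W_s)\to\mathcal H(W_s^c)$ be the orthogonal projection. It is Hilbert–Schmidt and $\|Q\|<1$. The positive operators
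$$\alpha(t)=QV_tV_t^*Q^*,\qquad \beta(t)=V'_tV_t'^*$$
decrease in $t$, and $\alpha(t)$ is trace class. Set
$$m_s(t_1,t_2,t_0)=-\log\det\big(1-e^{-2t_0}\alpha(t_1)\beta(t_2)\big).$$
This is the mutual information between the halves when the covariance is damped along paths at rate $t_1$ inside $W_s$, at rate $t_2$ inside $W_s^c$, and at rate $t_0$ on the cut edge. Indeed, the cross Gram operator is then $e^{-t_0}V_{t_2}'^*QV_{t_1}$. The mutual information between finite subsets increases to $m_s$ as they exhaust the halves. By translation, $m_{s^{-1}}(t_1,t_2,t_0)=m_s(t_2,t_1,t_0)$.

*Step 2: data processing.* Let $t'=t+\delta$ with $\delta>0$. Pass from the Gaussian field $(X_w)_{w\in B_R}$ of $\varphi_t$ to that of $\varphi_{t'}$, one branch $L_s$ at a time. On a branch, replace $X_w$ by $e^{-\delta|w|}X_w$ plus independent Gaussian noise with covariance
$$\varphi_t(u^{-1}w)\big(e^{-\delta|u^{-1}w|}-e^{-\delta|u|-\delta|w|}\big).$$
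This kernel is positive semidefinite. Its second factor is the Gram kernel of the components of the $\zeta_w$ orthogonal to $\zeta_1$, for $r=e^{-\delta}$.

Let $X,X'$ be the field on $L_s$ before and after this operation. Let $Y$ be the original field on $B_R\setminus L_s$, and $Y'$ its current version. Then $X'-X-Y-Y'$ is a Markov chain. At this step $T_R$ decreases by
$$\operatorname{MI}(X;Y')-\operatorname{MI}(X';Y')=\operatorname{MI}(X;Y'\mid X')\le\operatorname{MI}(X;Y\mid X')=\operatorname{MI}(X;Y)-\operatorname{MI}(X';Y).$$
As $R\to\infty$, the right side tends to $m_s(t,t,t)-m_s(t',t,t')$. Summing over $s$ and using (5),
$$\limsup_{R\to\infty}\big(I_R(\varphi_t)-I_R(\varphi_{t'})\big)\le\sum_{j=1}^n(A_j+B_j-B_j'),\tag{6}$$
where, with $m=m_{g_j}$,
$$A_j=m(t,t,t)-m(t,t,t'),\quad B_j=m(t,t,t')-m(t',t,t'),\quad B_j'=m(t,t',t')-m(t',t',t').$$

*Step 3: a good time.* Each function $\alpha$ is monotone, so it has bounded variation in trace norm. The trace class is a separable dual space, so $\alpha$ is differentiable in trace norm almost everywhere [DU77]. Each monotone function $\beta$ is strongly continuous outside a countable set. Choose $t\in(0,\varepsilon)$ at which both properties hold for all $j$.

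As $\delta\downarrow0$, both $B_j/\delta$ and $B'_j/\delta$ then converge to
$$-e^{-2t}\operatorname{Tr}\Big(\dot\alpha(t)\beta(t)\big(1-e^{-2t}\alpha(t)\beta(t)\big)^{-1}\Big).$$
Here we use that bounded strong convergence implies convergence of traces against a fixed trace class operator. Direct differentiation gives $\sum_jA_j/\delta\to4\mathcal E(\varphi_t)$, which is at most $4\mathcal E(\varphi)$ by Lemma 2(a).

Fix a small $\delta$ and then a large $R$ in (6). The mean value theorem on $[t,t+\delta]$ completes the proof. ∎

### 3.5 Proof of the limit formula

We first show that only states of cost about $c$ or less are detected.

**Proposition 7.** *Let $d/N\to c$, $c'>c$ and $m'>\liminf\mu_{d,N}(f)$. There is a state $\varphi$ with $\kappa(\varphi)\le c'$ under which the spectral distribution of $f$ gives positive mass to $(-\infty,m']$.*

*Proof.* Choose $m$ strictly between $\liminf\mu_{d,N}(f)$ and $m'$, and pass to a subsequence realizing the lower limit. For an optimal $h$ we have
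$$\operatorname{Tr}(h^*fh)\ge\operatorname{mineig}f(U)\sum_{a,b}|h_{ab}|^2.$$
Hence the real or imaginary part of some entry, once normalized, is a real $\psi\in\mathcal P_d$ with $\int\operatorname{mineig}f(U)\,\psi^2dU\le\mu_{d,N}(f)$. Under $\psi^2dU$, the event $\operatorname{mineig}f(U)\le m$ has probability at least some fixed $p_0>0$ for large $N$.

Fix $M>\max(\|f\|_{\rm full},m')$ and $0<\delta<1/2$. Put
$$u=\Big(\frac{M-f}{M-m'}\Big)^k\succeq0,$$
where $k=O(\log(1/\delta))$ is chosen so that $\delta\big(\frac{M-m}{M-m'}\big)^k\ge e^2$. Take $\delta$ so small that $c+k\delta\deg f\le c'$.

A uniform unit vector $v$ has squared overlap at least $\delta$ with a given unit vector with probability $(1-\delta)^{N-1}\ge e^{-2\delta N}$. By Fubini's theorem, there is a fixed $v$ for which $\langle u(U)v,v\rangle\ge e^2$ has probability at least $p_0e^{-2\delta N}$ under $\psi^2dU$. Conjugating the variables by a fixed unitary, we may assume that $v=e_1$.

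Replace $\psi$ by the normalization of $\psi\cdot\varphi_U(u)^{\lceil\delta N\rceil}$. Its degree is at most $(c'+o(1))N$. The event $\varphi_U(u)<1$ now has probability at most $e^{-2\delta N}/p_0$. Along a further subsequence, the law of $\varphi_U$ converges on the compact state space. Any $\varphi$ in the support of the limit satisfies $\varphi(u)\ge1$, which gives the assertion about the spectral distribution.

To localize at this $\varphi$, multiply $\psi$ by
$$\Big(5|B_R|-\sum_{w\in B_R}|\varphi_U(w)-\varphi(w)|^2\Big)^{l}$$
and normalize. Take $l$ large in terms of $R$, and let $R\to\infty$ slowly enough that the added degree is $o(N)$. The gradient condition follows from (2). Since $\sum_s(\ell_1^s+\dots+\ell_i^s)\le\deg\ell$ for every $i$, Lemma 4 gives $\kappa(\varphi)\le c'$. ∎

Conversely, a state of finite cost can be reached with exactly the degree that Lemma 4 requires.

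**Proposition 8.** *If $\kappa(\varphi)<\infty$, there is a sequence $(\psi_N)$ localizing at $\varphi$ for which $\deg\ell/N\to\kappa(\varphi)$ in probability.*

*Proof. Step 1: a sequence of small energy.* Take $\varepsilon,t,R$ as in Lemma 6, and let $\omega_0=\varphi_t|_{B_{2R}}$. On the real affine space of Hermitian functions on $B_{2R}$ with $\omega(1)=1$, define
$$\Phi(\omega)=-\nabla I_R(\omega_0)\cdot(\omega-\omega_0)+A|\omega-\omega_0|^2 .$$
The function $I_R$ is nonnegative, and smooth near $\omega_0$. For large $A$ we therefore have $I_R+\Phi\ge I_R(\omega_0)+|\omega-\omega_0|^2$.

Let $\psi_N$ be the normalization of $e^{-N\Phi(\varphi_U)/2}$. By Lemma 5, $\varphi_U|_{B_{2R}}\to\omega_0$ in probability under $\psi_N^2dU$. Since $|\nabla\varphi_U(w)|=O(1)$, Lemma 3 applies.

Differentiating a reduced word twice gives $\Delta\varphi_U(w)=-N|w|\varphi_U(w)$ plus boundedly many terms $\pm\operatorname{Tr}(U_u)\varphi_U(u')$, in which $u$ is a nonempty subword of $w$. Integration by parts now yields
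$$\frac{\|\nabla\psi_N\|_2^2}{N^2}=\frac1{4N}\int\Delta\big(\Phi(\varphi_U)\big)\,\psi_N^2\,dU\longrightarrow-\frac14\frac d{dt}I_R(\varphi_t)\le\mathcal E(\varphi)+\frac\varepsilon4 .$$

The function $I_R$ is unchanged when a state is multiplied by a character of $G$. So the derivative of $\Phi$ along the scalar rotation of $U_{g_j}$ vanishes at $\omega_0$, and the corresponding derivative of $\psi_N$ has norm $o(N)$. Up to a factor of modulus one, this derivative acts on the component $\ell$ as $\sum_i\ell_i^{g_j}$.

Letting $\varepsilon\to0$ slowly with $N$, we obtain a sequence that localizes at $\varphi$ and satisfies
$$\limsup\frac{\mathbb E_{\psi_N}C(\ell)}{N^2}\le\mathcal E(\varphi),\qquad \frac1N\sum_i\ell_i^{g_j}\to0\ \text{ in probability}.\tag{7}$$

*Step 2: the energy determines the weights.* Let $b^{g_j}=\ell^{g_j}_{\lceil N/2\rceil}$ and $b^{g_j^{-1}}=-b^{g_j}$, and put $x_{s,i}=(\ell_i^s-b^s)_+/N$. Then $x_{s,i}=0$ for $i>N/2$. Since $C(\ell)\ge\frac N2(b^s)^2$, we have $b^s/N\to0$ in mean square.

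The linear part of (2) equals $N\sum_{s,i}(N+1-2i)x_{s,i}$. Fix $k$. On $k<i\le N/2$, both factors decrease in $i$, and the first has average at least $N/3$ for large $N$. Chebyshev's sum inequality and (7) give
$$\limsup\ \mathbb E_{\psi_N}\sum_s\Big(\sum_{i\le k}(x_{s,i}+x_{s,i}^2)+\frac13\sum_{i>k}x_{s,i}\Big)\le\mathcal E(\varphi).$$
Insert the identity $x+x^2=a+a^2+(1+2a)(x-a)+(x-a)^2$. The numbers $1+2a_{s,i}$ are positive and nonincreasing in $i$. Summation by parts and Lemma 4 therefore show that
$$\liminf\ \mathbb E_{\psi_N}\sum_{i\le k}(1+2a_{s,i})(x_{s,i}-a_{s,i})\ge0.$$
Consequently,
$$\limsup\ \mathbb E_{\psi_N}\sum_s\Big(\sum_{i\le k}(x_{s,i}-a_{s,i})^2+\frac13\sum_{i>k}x_{s,i}\Big)\le\sum_s\sum_{i>k}(a_{s,i}+a_{s,i}^2).$$
The right side tends to zero as $k\to\infty$. So each $x_{s,i}$ converges to $a_{s,i}$, the tails are small, and $\sum_ix_{s,i}\to\sum_ia_{s,i}$ in probability.

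Finally,
$$\frac1N\sum_i\ell^s_i=b^s+\sum_ix_{s,i}-\sum_ix_{s^{-1},i}.$$
By (7) and $a_{s,i}=a_{s^{-1},i}$, the integers $b^s$ all vanish with probability tending to one. On that event $\deg\ell/N=\sum_{s,i}x_{s,i}$. ∎

*Proof of Theorem 1.* Proposition 7 gives $\liminf\mu_{d,N}(f)\ge\sigma_{c'}(f)$ for every $c'>c$.

For the other inequality, let $\kappa(\varphi)<c$ and let $x\in\mathbb C[G]$ satisfy $\varphi(x^*x)=1$. Take $\psi_N$ from Proposition 8, and let $\tilde\psi_N$ be its orthogonal projection onto $\mathcal P_{d-\deg x}$. Then $\|\psi_N-\tilde\psi_N\|_2\to0$. The multiplier $h=\tilde\psi_N\,x(U)e_1e_1^*$ lies in $M_N(\mathcal P_d)$, and
$$\frac{\phi_N(h^*fh)}{\phi_N(h^*h)}\longrightarrow\varphi(x^*fx).$$
Thus $\limsup\mu_{d,N}(f)\le\sigma_{c'}(f)$ for every $c'<c$. Lemma 2(c) identifies the limit, and (1) gives the remaining assertions. ∎

**Remark 9.** Every $f=f^*\in\mathbb C[G]$ attains $\sigma_{\min}(f)$ in a representation of some finite dimension $D$ [KMV26, Remark 6]. For a minimizing vector state, Lemma 2(a) gives $\kappa(\varphi^{(r)})\le nD\big((1-r^2)^{-1/2}-1\big)$. Writing $f=\sum f_ww$, we deduce
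$$0\le\sigma_c(f)-\sigma_{\min}(f)\le\Big(\frac{nD}{nD+c}\Big)^2\sum_w|w||f_w| .$$
The next section shows that the exponent $2$ is optimal.

## 4 Radial polynomials

We now apply Theorem 1 to $\chi=\sum_{s\in S}s$, the element used in [KMV26, Remark 6] to separate the full and reduced algebras. Put $q=2n-1$. The spectrum of $\chi$ is $[-2n,2n]$ in the full algebra and $[-2\sqrt q,2\sqrt q]$ in the reduced one [Kes59]. An element is *radial* if its coefficients depend only on word length, or equivalently if it is a polynomial in $\chi$. Define
$$\theta(c)=2n\sqrt{1-\Big(\frac{n-1}{n+c}\Big)^2}.$$
This function increases strictly from $2\sqrt q$ to $2n$.

**Theorem 10.** *Let $n\ge2$, $N\to\infty$ and $d/N\to c\in(0,\infty)$.*

(a) *The bounds $\mu_{d,N}(\chi)$, $\lambda_{d,N}(\chi)$ and $\eta_{d,N}(\chi)$ all converge to $-\theta(c)$.*

(b) *For $p\in\mathbb R[y]$, we have $\lim\lambda_{d,N}(p(\chi))=\sigma_c(p(\chi))=\min_{|y|\le\theta(c)}p(y)$.*

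(c) *We have $\|\chi\|_c=\theta(c)$. The norms $\|\cdot\|_c$ thus differ from each other and from the reduced and full norms.*

We need a bound on the spectrum in terms of the cost, and a tail estimate.

**Lemma 11.** *If $\kappa(\varphi)\le c$, the distribution $\nu$ of $\chi$ under $\varphi$ has no mass above $\theta(c)$.*

*Proof.* Write $\pi=\pi_\varphi$. For $|y|>\sqrt q$ with $\operatorname{Im}y>0$, set
$$v_y=(y-y^{-1})\big(y+q/y-\pi(\chi)\big)^{-1}\xi .$$
For $|y|>q$ we have $v_y=\sum_wy^{-|w|}\xi_w$, as one checks by applying $\pi(\chi)$. Comparing coefficients gives $(y\pi(s)-1)v_y\in\mathcal H(W_s)$. By analytic continuation this holds on the whole domain.

For $\nu$-almost every $x$ we have $\liminf_{\varepsilon\downarrow0}\nu([x-\varepsilon,x+\varepsilon])/\varepsilon>0$. Suppose that such an $x$ exceeds $\theta(c)$, and write $x=z+q/z$ with $z>\sqrt q$. Let $y+q/y=x+i\varepsilon$ with $\varepsilon\downarrow0$. Then $y\to z$ and $\|v_y\|\to\infty$, so $v=v_y/\|v_y\|$ satisfies $(\pi(\chi)-x)v\to0$. Along a subsequence, the limits $t_j=\lim\operatorname{Re}\langle\pi(g_j)v,v\rangle$ exist, and their mean is $x/(2n)$.

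Up to errors tending to zero, $(z\pi(g_j)-1)v$ lies in $\mathcal H(W_{g_j})$ and $(z-\pi(g_j))v$ lies in $\mathcal H(W_{g_j}^c)$. Computing the angle between these vectors gives
$$\rho_{g_j,1}\ge\frac{(z^2+1)t_j-2z}{z^2+1-2zt_j}.$$
The right side is convex in $t_j\in[-1,1]$. Hence the mean of the $\rho_{g_j,1}$ is at least
$$\frac{z^2-q}{z(q-1)}=\frac{\sqrt{x^2-4q}}{q-1}.$$
A second use of convexity gives
$$c\ge n\bigg(\frac{2(n-1)}{\sqrt{4n^2-x^2}}-1\bigg).$$
This is equivalent to $x\le\theta(c)$, a contradiction. ∎

Let $\nu_N$ be the distribution of $\chi$ under $\phi_N$. It is symmetric and has support $[-2n,2n]$. For $2\sqrt q\le x<2n$, put
$$J(x)=\int_{2\sqrt q}^x\frac{2n\sqrt{y^2-4q}}{4n^2-y^2}\,dy .$$
Large deviations of the top eigenvalue of such nearest-neighbor elements are treated in [Aus25, Section 14.3]. We derive the one-sided estimate that we need.

**Lemma 12.** *For $2\sqrt q<x<2n$ and $0<x'<x$, we have $\liminf\frac1N\log\nu_N([x',2n])\ge-J(x)$.*

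*Proof.* Write $x=z+q/z$ with $\sqrt q<z<q$, and let $r=z/q$. For the state $w\mapsto r^{|w|}$ we have $\langle v_y,\xi\rangle=(y+r)/(y-z)$. So $x$ belongs to the support of the distribution of $\chi$. The same is true for
$$\varphi(w)=(1-\delta)\tau(w)+\delta r^{|w|},\qquad 0<\delta<1.$$
Thus $\varphi((\chi+2n)^k)>(x'+2n)^k$ for some $k$. For large $R$, this is an open condition on $\varphi|_{B_{2R}}$. When $\varphi_U$ satisfies it, $\chi(U)$ has an eigenvalue above $x'$. By Lemma 5, the lower limit in question is at least $-I_R(\varphi)$.

To compute $I_R(\varphi)$, realize $\xi_w$ as $\sqrt\delta\,\zeta_w$ plus mutually orthogonal noise vectors. Let $m_R$ be the squared norm of the projection of $\zeta_1$ onto $\mathcal H(L_s)$. The projection of $\zeta_s$ then has squared norm $m_R/r^2$.

Distinct branches at a vertex $w$ become orthogonal once their components along $\zeta_w$ are removed. Their joint Gram matrix is therefore block diagonal plus rank one. The inversion and determinant formulas for rank-one perturbations give, with $\varepsilon=\delta/(1-\delta)$ and $m_0=0$,
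$$\frac{m_{R+1}}{r^2-m_{R+1}}=\varepsilon+\frac{qm_R}{1-m_R},$$
$$T_R=\log(1+\varepsilon)-2n\log(1-m_R)-\log\Big(1+\varepsilon+\frac{2nm_R}{1-m_R}\Big).$$
The only nonzero cosine between $\mathcal H(L_s)$ and $\mathcal H(sL_{s^{-1}})$ is $m_R/r$.

The sequence $m_R$ increases to a positive fixed point of the recursion. The fixed point equation shows that it exceeds $m=(qr^2-1)/(q-1)>0$, and that it tends to $m$ as $\delta\to0$. By (5),
$$\begin{aligned}\lim_{\delta\to0}\lim_{R\to\infty}I_R(\varphi)&=-q\log(1-m)-\log(1+qm)+n\log(1-m^2/r^2)\\&=(n-1)\log\frac{z^2-1}{q^2-z^2}-2n\log z+q\log q .\end{aligned}$$
The last expression vanishes at $z=\sqrt q$, and its derivative in $z$ is $\frac{2n}z\cdot\frac{x^2-4q}{4n^2-x^2}$. Since $dx/dz=\sqrt{x^2-4q}/z$, it equals $J(x)$. ∎

The argument below follows the one-variable theory of weighted polynomials [ST97]. In that language $\theta(c)$ is a Mhaskar–Rakhmanov–Saff number, and (8) is an instance of the formula of Buyarov and Rakhmanov [BR99].

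*Proof of Theorem 10.* (a) Proposition 7 and Lemma 11 give $\liminf\mu_{d,N}(-\chi)\ge-\theta(c)$. The substitution $U\mapsto-U$ gives the same bound for $\chi$. Let $b_{d,N}=-\eta_{d,N}(\chi)$, which is the number $b_d$ of Section 2 for $\nu_N$. By (1), $\limsup b_{\lfloor tN\rfloor,N}\le\theta(t)$ for every $t>0$. It remains to prove $\liminf b_{d,N}\ge\theta(c)$.

With $x=\theta(c)$, we have
$$J(x)=2\int_0^c\operatorname{arcosh}\frac{x}{\theta(t)}\,dt.\tag{8}$$
Indeed, both sides vanish at $c=0$, and the derivative of each with respect to $x$ is $\frac{(n+c)\sqrt{(n+c)^2-n^2}}{n(n-1)}$.

Suppose that $b_{d,N}\le b$ along a subsequence, where $0<b<x$. Put $\beta(t)=\min(\theta(t),b)$. Choose $0=t_0<\dots<t_k<c$, a small $\varepsilon>0$, and $x'\in(b+\varepsilon,x)$. With $\mathsf T_l$ denoting the Chebyshev polynomial of degree $l$, set
$$P(y)=\prod_{i=1}^k\mathsf T_{\lfloor(t_i-t_{i-1})N\rfloor}\Big(\frac y{\beta(t_i)+\varepsilon}\Big).$$
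Apply (Q) at order $\lfloor t_iN\rfloor$. For large $N$ in the subsequence, the $i$th factor is bounded by one on the support of the quadrature measure. Multiplying the preceding factors by it therefore does not increase the $L^2(\nu_N)$ norm. Hence
$$1\ge\int P^2d\nu_N\ge P(x')^2\,\nu_N([x',2n]).$$
Lemma 12 now yields
$$2\sum_{i=1}^k(t_i-t_{i-1})\operatorname{arcosh}\frac{x'}{\beta(t_i)+\varepsilon}\le J(x).$$
Let $\varepsilon\to0$ and $x'\to x$, and refine the partition with $t_k\to c$. We get $2\int_0^c\operatorname{arcosh}(x/\beta(t))\,dt\le J(x)$. This contradicts (8), since $\beta\le\theta$ with strict inequality near $c$.

(c) Apply Theorem 1 and (a) to $\pm\chi$.

(b) Theorem 1 and (c) give
$$\liminf\lambda_{d,N}(p(\chi))\ge\sigma_c(p(\chi))\ge\min_{|y|\le\theta(c)}p(y).$$
It suffices to show $\limsup\lambda_{d,N}(p(\chi))\le p(x)$ whenever $|x|<\theta(c)$.

The measures $\nu_N$ converge to Kesten's measure, whose support is $[-2\sqrt q,2\sqrt q]$ [Voi91, Kes59]. For $x$ in this interval, use a fixed polynomial in $\chi$ that peaks sharply at $x$.

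Otherwise $x=\pm\theta(t)$ with $0<t<c$. By (a), there are real polynomials $h_N$ of degree at most $tN$ such that $h_N^2d\nu_N$ is a probability measure with mean tending to $x$. Apply (Q) at order $\lfloor tN\rfloor+\deg p$. It gives a probability measure with the same mean and the same integral of $p$, supported in $|y|\le\theta(t)+o(1)$. These measures must converge to the point mass at $x$. So the multipliers $h_N(\chi)$ have values tending to $p(x)$. ∎

## 5 Examples

**Example 13.** For $n=2$, the spectral minimum of $\chi$ is $-4$, and its reduced spectral minimum is $-2\sqrt3\approx-3.4641$. Theorem 10 gives the following common limits of the three bounds.

| $\lim d/N$ | $1/2$ | $1$ | $2$ | $10$ |
|---|---|---|---|---|
| limit | $-3.6661$ | $-3.7712$ | $-3.8730$ | $-3.9861$ |

In particular, using the state $\phi_d$ at order $d$ gives a hierarchy that converges to $-8\sqrt2/3$. The pushforward problem has size $d+1$, while the word problem has size $2\cdot3^d-1$. Neither this increase nor the passage to all matrix polynomials improves the limit.

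**Example 14.** Let $n\geq2$ and $0<\varepsilon<1$. For $\chi/(2n)$, each of the three bounds has limiting error at most $\varepsilon$ if and only if
$$c\ \ge\ \frac{n-1}{\sqrt{2\varepsilon-\varepsilon^2}}-n .$$

## 6 Conclusion

At order $cN$ and as $N\to\infty$, the strongest hierarchy based on the Haar state $\phi_N$ computes the spectral minimum in $\mathcal A_c$. This limits every improvement of the Haar-state bounds of [KMV26] that enlarges the space of multipliers while keeping the state and the degree. For radial objectives the original word hierarchy already reaches the limit.

We do not know whether $\lambda_{d,N}(f)\to\sigma_c(f)$ for every $f$. The projection onto $\mathcal P_d$ in our proof introduces products of traces, and we have not shown that words can replace them at the same degree. The product states used for Bell inequalities in [KMV26, Section 4.2] are also outside the scope of our results.
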